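\documentclass[letterpaper]{article}
\usepackage[left=3cm, right=3cm, top=3cm]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}[1]{\left\Vert #1 \right\Vert_{\mathrm{TV}}}
\newcommand{\hi}{\nu_{\max}}
\newcommand{\lo}{\nu_{\min}}

\begin{document}

\title{When Hitting Times Give the Exact Convergence Rate\\ of a Stochastically Ordered Markov Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaudio, Amin, and Jaillet (2018) bounded the distance from equilibrium of a perturbed stochastically ordered Markov process by means of a moment generating function of the hitting time to zero. We find the exact exponential rate in total variation, for processes in any dimension and without reversibility. We assume mild recurrence, a local regularity condition, and that the initial and stationary distributions are stochastically ordered with separated tails. The rate is then the smaller of two numbers: the first singularity of the \emph{ratio} of two such generating functions, and the exponent of the hitting times to large bounded sets. Examples show that neither regularity nor separation can be dropped. As applications, we close the gap left open for the perturbed M/M/1 queue, and we find the exact rates for the perturbed M/G/1 workload and for finite dams whose inputs have a density. For dams, the exact rate can exceed the earlier one by a factor exponential in the capacity.
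\end{abstract}

\section{Introduction}
We study how quickly a stochastically ordered Markov process settles after its parameters change. A basic example is an M/M/1 queue with service rate $\mu$ that has run for a long time at arrival rate $\lambda_0$, and whose arrival rate becomes $\lambda$ at time zero. In general, the process has transition kernels $P_t$ and stationary distribution $\pi$, and it starts from another distribution $\nu$. For a change of parameter from $r_0$ to $r$, these are the equilibria $\nu=\pi(r_0)$ and $\pi=\pi(r)$. Distance is measured by $\TV{\nu-\pi}=\sup_A|\nu(A)-\pi(A)|$.

\begin{definition}
The \emph{exact convergence rate} from $\nu$ is
$$\alpha^\star(\nu)=\sup\Big\{\alpha\ge 0:\ \sup_{t\geq 0} e^{\alpha t}\TV{\nu P_t-\pi}<\infty\Big\}.$$
\end{definition}

Let $\tau_0$ be the hitting time to zero and let $G(\nu,\alpha)=\E_\nu[e^{\alpha\tau_0}]$. Gaudio, Amin, and Jaillet \cite{GAJ} showed that if $\nu$ and $\pi$ are stochastically ordered, then $\alpha^\star(\nu)$ is at least the first singularity of $G(\nu,\cdot)$ or $G(\pi,\cdot)$. This bound can be far from the truth, since a system may forget its initial condition long before it empties. Even for the M/M/1 queue, the exact rate was left open in \cite{GAJ} when $\lambda_0>\sqrt{\lambda\mu}$.

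Our main result is based on the ratio $G(\nu,\alpha)/G(\pi,\alpha)$, in which poles of the two functions can cancel. Let $\rho(\nu)$ be its first real singularity. Let $\beta(\nu)$ be the supremum of the exponents at which the hitting time to some bounded set has a finite generating function under both $\nu$ and $\pi$. We prove that
\begin{equation}\label{eq:main}
\alpha^\star(\nu)=\min\{\rho(\nu),\beta(\nu)\}.
\end{equation}
Besides the ordering of $\nu$ and $\pi$ and the standing assumptions (A1)--(A3) of Section \ref{sec:main}, this needs two conditions. The process must be \emph{regular}, which holds, for example, for integer-valued chains that move down one step at a time. The tails of $\nu$ and $\pi$ must be \emph{separated}, which in one dimension means that their ratio is eventually bounded away from one. If in addition $\E_x[\tau_0]\to\infty$ as $|x|\to\infty$, or the state space is bounded, then the rate is simply $\rho(\nu)$. Without regularity and separation we still obtain two-sided bounds.

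After reviewing earlier work, we prove \eqref{eq:main} and derive a consequence for initial distributions that are not ordered. We then compute exact rates for queues and dams. The Appendix gives examples showing the role of each hypothesis.

\section{Related work}
The starting point is a bound of Lund, Meyn, and Tweedie for a fixed initial state. We write $G(x,\alpha)$ for $G(\delta_x,\alpha)$.

\begin{theorem}[\cite{LMT}]\label{thm:LMT}
For a Markov process with values in $[0,\infty)$ that is stochastically increasing in its initial state, and for $\alpha>0$,
$$\TV{P_t(x,\cdot)-\pi}\le \big(G(x,\alpha)+G(\pi,\alpha)\big)e^{-\alpha t}.$$
\end{theorem}

Their stated goal is to identify the largest rate valid for all initial states, and they show that Theorem \ref{thm:LMT} attains it for certain processes, such as the M/M/1 workload. The result that we improve is the following extension, given here in our notation.

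\begin{theorem}[\cite{GAJ}]\label{thm:GAJ}
In the same setting, suppose that the equilibria $\pi(r_0)$ and $\pi=\pi(r)$ are stochastically ordered, and let $\pi(r_m)$ be the larger one. Then for $\alpha>0$,
$$\TV{\pi(r_0)P_t-\pi}\le G(\pi(r_m),\alpha)\,e^{-\alpha t}.$$
\end{theorem}

Other work on monotone processes relaxes the assumptions behind such bounds. Roberts and Tweedie \cite{RT} replace the zero state by a small set, and Douc, Moulines, and Soulier \cite{DMS} treat subgeometric rates. Butkovsky and Scheutzow \cite{BS} and Kamihigashi and Stachurski \cite{KS} allow partial orders and use weaker metrics. These results bound the distance from above and do not identify the exact exponent.

Exact exponents are known when spectral theory is available. For birth-and-death processes started at fixed states, the rate is the spectral gap; see van Doorn \cite{vD} and Chen \cite{Chen}. Closest to our result is that of Salez \cite{Salez}, who characterizes the spectral gap of a \emph{finite} monotone chain through increasing functions, without reversibility. On infinite spaces, hitting times to large sets are tied to the essential spectral radius, as in Ignatiouk-Robert and Tibi \cite{IT}. Mao and Wang \cite{MW} combine hitting times with $L^2$ rates to estimate the rate of uniform ergodicity.

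Our proofs borrow several ideas. Reading a rate from the singularities of a renewal transform is classical; see \cite{Bax}. Controlling ordered copies by the increments of an increasing function appears in \cite{BS}. The division of pairs of states in Lemma \ref{lem:upper} resembles that in the weak Harris theorem \cite{HMS}. The series used for the bound $\alpha^\star\le\beta$ adapts the approximate eigenfunctions of \cite{Salez}.

\section{Main result}\label{sec:main}
Let $\Omega=\Omega_1\times\dots\times\Omega_d$, where each $\Omega_i$ is a closed subset of $[0,\infty)$ containing $0$. We order $\Omega$ coordinatewise and write $|x|=\sum_i x_i$. ``Increasing'' is meant in the weak sense, and $\preceq$ denotes stochastic order. Let $\{X_t\}$ be a strong Markov process on $\Omega$ with c\`adl\`ag paths and stationary distribution $\pi$. For $K\in\Omega$ put
$$\tau_K=\inf\{t\ge0:X_t\le K\},\qquad G_K(\nu,\alpha)=\E_\nu\left[e^{\alpha\tau_K}\right],\qquad m(x)=\E_x[\tau_0].$$
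We assume throughout:
\begin{itemize}
\item[(A1)] $P_t(x,\cdot)\preceq P_t(y,\cdot)$ whenever $x\le y$.
\item[(A2)] $m(x)<\infty$ for all $x$.
\item[(A3)] If $\Omega$ is unbounded, then $p_x:=\pi\{y:y\ge x\}>0$ for all $x$.
\end{itemize}
By (A1) and \cite{KKO}, copies started from $x\le y$ can be coupled so that they stay ordered at all times. Hence the expectation of an increasing functional of the path is increasing in the initial state.

\begin{definition}
The distribution $\nu$ is \emph{ordered} if $\nu\preceq\pi$ or $\pi\preceq\nu$. We then write $\lo$ and $\hi$ for the smaller and the larger of the two. An ordered $\nu$ is \emph{separated} (at $K$) if there are $\epsilon>0$ and a state $K$, comparable with every state, such that
$$\lo(A)\le(1-\epsilon)\,\hi(A)\quad\text{for every increasing set $A$ with } K\notin A.$$
\end{definition}

If $\Omega$ is bounded, every ordered $\nu$ is separated at the top state. If $d=1$ and $\Omega$ is unbounded, separation means $\limsup_{x\to\infty}\lo(x,\infty)/\hi(x,\infty)<1$.

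\begin{definition}
Let $\rho(\nu)$ be the supremum of the $a\ge0$ such that $G(\nu,\alpha)/G(\pi,\alpha)$, defined for $\alpha<0$, extends to a real-analytic function on $(-\infty,a)$. Let
$$\beta(\nu)=\sup\{\alpha\ge0:\ G_K(\nu,\alpha)+G_K(\pi,\alpha)<\infty\text{ for some }K\in\Omega\}.$$
\end{definition}

Thus $\beta(\nu)=\beta(\hi)$ for ordered $\nu$, and $\beta(\nu)=\infty$ when $\Omega$ is bounded. The last quantity measures how quickly the process forgets a difference that $m$ barely detects.

\begin{definition}
Put
$$\omega_K(t)=\lim_{\eta\downarrow0}\ \sup\left\{\TV{P_t(x,\cdot)-P_t(y,\cdot)}:\ x\le y\le K,\ m(y)-m(x)\le\eta\right\}.$$
Let $\sigma$ be the supremum of the $\alpha\ge0$ such that $\sup_t e^{\alpha t}\omega_K(t)<\infty$ for every $K$. The process is \emph{regular} if $\sigma=\infty$.
\end{definition}

Suppose that $m$ is continuous and strictly increasing, and that for each $K$ there is a $T$ such that $x\mapsto P_T(x,\cdot)$ is continuous in total variation on $\{x\le K\}$. By compactness, $\omega_K(t)=0$ for $t\ge T$, so the process is regular. On an integer lattice, it is therefore enough that $m$ be strictly increasing.

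\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $\nu$ be ordered.
\begin{itemize}
\item[(i)] We have $\ \min\{\rho(\nu),\beta(\nu),\sigma\}\le\alpha^\star(\nu)\le\rho(\nu)$.
\item[(ii)] If $\nu$ is separated, then $\alpha^\star(\nu)\le\beta(\nu)$. If in addition the sublevel sets of $m$ are bounded, then $\rho(\nu)\le\beta(\nu)$.
\end{itemize}
In particular, if the process is regular and $\nu$ is separated, then
$$\alpha^\star(\nu)=\min\{\rho(\nu),\beta(\nu)\},$$
and this equals $\rho(\nu)$ when the sublevel sets of $m$ are bounded.
\end{theorem}

\begin{remark}
Let $\alpha_0=\sup\{\alpha:G(\hi,\alpha)<\infty\}$ be the exponent supplied by Theorem \ref{thm:GAJ}. The definitions give $\rho(\nu)\ge\alpha_0$ and $\beta(\nu)\ge\alpha_0$. If $\Omega\subset[0,\infty)$ is unbounded, then also $\sigma\ge\alpha_0$, by Theorem \ref{thm:LMT} and the inequality $p_KG(K,\alpha)\le G(\pi,\alpha)$. So on such spaces the lower bound in (i) is never below $\alpha_0$, even without regularity.
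\end{remark}

The proof uses three lemmas. Call a finite signed measure $\Delta$ an \emph{ordered difference} if $\Delta(g)\ge0$ for all bounded increasing $g$. Such a measure has total mass zero, and $\TV{\Delta}=\Delta^+(\Omega)$. Ordered differences are preserved by addition and by $P_t$. By Strassen's theorem (see \cite{KKO}), there is a measure $\Gamma$ on $\{(x,y):x\le y\}$ with marginals $\Delta^-$ and $\Delta^+$, so that
\begin{equation}\label{eq:strassen}
\Delta=\int(\delta_y-\delta_x)\,d\Gamma .
\end{equation}
We set $\Delta(m)=\int(m(y)-m(x))\,d\Gamma\in[0,\infty]$. This equals $\lim_n\Delta(m\wedge n)$, so it does not depend on $\Gamma$ and is additive in $\Delta$.

For $q>0$ let $h_q(x)=(1-G(x,-q))/q=\int_0^\infty e^{-qu}\,\Prob_x(\tau_0>u)\,du$, a bounded increasing function. Define
$$H_\Delta(\alpha)=\frac{\Delta(h_{-\alpha})}{G(\pi,\alpha)},\qquad\alpha<0.$$
Let $(-\infty,\rho_\Delta)$ be the largest interval to which $H_\Delta$ extends analytically, and keep the name $H_\Delta$ for the extension. For $\Delta=\hi-\lo$ we have
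$$H_\Delta(\alpha)=\pm\frac1\alpha\left(\frac{G(\nu,\alpha)}{G(\pi,\alpha)}-1\right).$$
The ratio tends to one as $\alpha\uparrow0$, so in this case $\rho_\Delta=\rho(\nu)$.

\begin{lemma}\label{lem:transform}
Let $\Delta$ be an ordered difference and $q>0$. Then $\rho_\Delta$ is the abscissa of convergence of $\int_0^\infty e^{\alpha t}\Delta P_t(h_q)\,dt$, and
\begin{align}
\Delta(h_q)+(q+\alpha)\int_0^\infty e^{\alpha t}\Delta P_t(h_q)\,dt&=G(\pi,-q)\,H_\Delta(\alpha), &&\alpha<\rho_\Delta,\label{eq:hq}\\
\Delta(m)+\alpha\int_0^\infty e^{\alpha t}\Delta P_t(m)\,dt&=H_\Delta(\alpha), &&0<\alpha<\rho_\Delta.\label{eq:m}
\end{align}
\end{lemma}

\begin{proof}
For $s>0$ write $\phi_s=G(\cdot,-s)=1-sh_s$ and $R_s=\int_0^\infty e^{-st}P_t\,dt$. Splitting the time integral at $\tau_0$ gives
$$R_s\phi_q(x)=\E_x\int_0^{\tau_0}e^{-st}e^{-q(\tau_0-t)}\,dt+\phi_s(x)\,R_s\phi_q(0).$$
Multiplied by $q-s$, the first term equals $\phi_s(x)-\phi_q(x)$. Hence
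$$\phi_q+(q-s)R_s\phi_q=k\,\phi_s$$
for a constant $k$. Integrating against $\pi$ shows that $k=q\pi(\phi_q)/(s\pi(\phi_s))$. Integrating against $-\Delta/q$ then gives \eqref{eq:hq} for $\alpha=-s<0$.

Let $\rho'\ge0$ be the abscissa of convergence. The left side of \eqref{eq:hq} is analytic on $(-\infty,\rho')$, so $\rho_\Delta\ge\rho'$ and \eqref{eq:hq} holds there. By Landau's theorem \cite[Ch.~II, Thm.~5b]{Widder}, the Laplace transform of a nonnegative function is singular at its abscissa of convergence, when that is finite. If $\rho_\Delta>\rho'$, solving \eqref{eq:hq} for the integral would continue it analytically across $\rho'$. Since $\Delta P_t(h_q)\ge0$, we conclude that $\rho_\Delta=\rho'$.

Finally, for $x\le y$ the difference $h_q(y)-h_q(x)$ increases to $m(y)-m(x)$ as $q\downarrow0$, while $G(\pi,-q)\to1$. Monotone convergence turns \eqref{eq:hq} into \eqref{eq:m}.
\end{proof}

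Next we relate $\beta$ to drift conditions. A \emph{drift function of rate} $c>0$ is an increasing $V:\Omega\to[1,\infty)$ with bounded sublevel sets such that $P_1V\le e^{-c}V+b$ for some constant $b$. Given such a $V$ and $a\in(0,c)$, there is a $K$ with
\begin{equation}\label{eq:outside}
P_1V(x)\le e^{-a}V(x)\quad\text{for all }x\not\le K,
\end{equation}
because $\{V\le b/(e^{-a}-e^{-c})\}$ is bounded. With $Q(x,\cdot)=\mathbf 1\{x\not\le K\}P_1(x,\cdot)$, it follows that
\begin{equation}\label{eq:Q}
\Prob_x(\tau_K>n)\le Q^n1(x)\le e^{-an}V(x).
\end{equation}
Also, if $\Omega$ is unbounded and $U\ge0$ is increasing, then stationarity gives
\begin{equation}\label{eq:finite}
P_tU(x)\le\pi(U)/p_x\qquad\text{for all $t\ge0$ and $x\in\Omega$}.
\end{equation}

\begin{lemma}\label{lem:drift}
Let $\pi\preceq\nu$. If some drift function $V$ of rate $c$ has $\nu(V)<\infty$, then $\beta(\nu)\ge c$. Conversely, if $0<c<\beta(\nu)$, there is a drift function $V$ with $\nu(V)<\infty$ and
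\begin{equation}\label{eq:allt}
P_tV\le e^{-ct}V+b\quad\text{for all }t\ge0.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:Q}. For the second, take $V=1$ if $\Omega$ is bounded. Otherwise choose $K$ with $G_K(\nu,c)<\infty$, and let $M=\sup_{t\le\tau_K}|X_t|$, which is almost surely finite. Choose $j_i\uparrow\infty$ with $\E_\nu[e^{c\tau_K};M>j_i]\le2^{-i}$, and put
$$f(u)=1+\#\{i:j_i<u\},\qquad V(x)=\E_x\left[e^{c\tau_K}f(M)\right].$$
Then $V$ is increasing, $V(x)\ge f(|x|)$, and $\pi(V)\le\nu(V)<\infty$. By \eqref{eq:finite}, $V$ is finite. The Markov property at $t$ gives $\E_x[V(X_t);\tau_K>t]\le e^{-ct}V(x)$. The strong Markov property at $\tau_K$, together with $X_{\tau_K}\le K$ and \eqref{eq:finite}, gives $\E_x[V(X_t);\tau_K\le t]\le\pi(V)/p_K$.
\end{proof}

The third lemma passes from the single function $m$ to total variation, with no loss in the exponent.

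\begin{lemma}\label{lem:upper}
Let $0<\alpha<c<\sigma$, and let $V$ be a drift function satisfying \eqref{eq:allt}. There is a constant $C$ such that for every ordered difference $\Delta$ and all $t\ge0$,
$$\TV{\Delta P_t}\le C\left(\Delta^+(V)+\int_0^\infty e^{\alpha u}\Delta P_u(m)\,du\right)e^{-\alpha t}.$$
\end{lemma}

\begin{proof}
For an ordered difference $A$ let $v(A)=A^+(V)$. This is the supremum of $A(g)$ over bounded $g$ with $0\le g\le V$, so it is subadditive under sums and mixtures. Since $(AP_t)^+\le A^+P_t$, we have
\begin{equation}\label{eq:v}
v(AP_t)\le e^{-ct}v(A)+b\TV{A},\qquad \TV{A}\le v(A).
\end{equation}

\emph{Step 1: pairs of states.} Fix $a\in(\alpha,c)$ and take $K$ as in \eqref{eq:outside}. For $x\le y$ let $d_n(x,y)=v((\delta_y-\delta_x)P_n)$. Iterating \eqref{eq:v},
$$d_n(x,y)\le e^{-cn}V(y)+b\sum_{j=0}^{n-1}e^{-c(n-1-j)}\TV{(\delta_y-\delta_x)P_j}.$$
As $c<\sigma$, we have $e^{-cn}V(K)+b\sum_{j<n}e^{-c(n-1-j)}\omega_K(j)=O(ne^{-cn})$. We can therefore fix $N\ge1$, and then $\eta>0$, such that
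\begin{equation}\label{eq:near}
d_N(x,y)\le e^{-aN}V(y)\quad\text{on }\ \mathcal N=\{(x,y):x\le y\le K,\ m(y)-m(x)\le\eta\}.
\end{equation}
Any other pair $x\le y$ has either $y\not\le K$, or $y\le K$ and $m(y)-m(x)>\eta$. With $L=P_1V(K)/\eta$, both cases give
\begin{equation}\label{eq:far}
d_1(x,y)\le P_1V(y)\le e^{-a}V(y)+L\big(m(y)-m(x)\big).
\end{equation}

\emph{Step 2: iteration.} Let $I$ be the integral in the statement. We may assume that $I$ and $\Delta^+(V)$ are finite. By averaging, there is an $s\in[0,1]$ with $\sum_{n\ge0}e^{\alpha n}\Delta P_{s+n}(m)\le I$.

We now advance the pairs in $\mathcal N$ by $N$ units of time and all other pairs by one unit. Put $A_0=\Delta P_s$. Given $A_n$, represent it by $\Gamma_n$ as in \eqref{eq:strassen}. Let $A_n''$ and $A_n'$ be the parts of that integral over $\mathcal N$ and over its complement. Split $v_n:=v(A_n)=\int V(y)\,d\Gamma_n$ into $v_n''$ and $v_n'$ in the same way. Taking terms with negative indices to be zero, define
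$$A_n=A_{n-1}'P_1+A_{n-N}''P_N,\qquad n\ge1.$$
By induction,
$$\Delta P_{s+n}=A_n+\sum_{j=1}^{N-1}A''_{n-j}P_j .$$
Every term here is an ordered difference, so
\begin{equation}\label{eq:two}
A_n(m)\le\Delta P_{s+n}(m),\qquad\TV{\Delta P_{s+n}}\le\sum_{j=0}^{N-1}v_{n-j}.
\end{equation}
Integrating \eqref{eq:near} and \eqref{eq:far} gives
$$v_n\le e^{-a}v'_{n-1}+e^{-aN}v''_{n-N}+L\,A_{n-1}(m),\qquad n\geq 1,$$
and \eqref{eq:v} gives $v_0\le(1+b)\Delta^+(V)$. Thus the partial sums $\Sigma_k=\sum_{n\le k}e^{\alpha n}v_n$ are finite and satisfy $\Sigma_k\le v_0+e^{\alpha-a}\Sigma_k+Le^\alpha I$. Therefore
$$\Sigma_\infty\le\frac{(1+b)\Delta^+(V)+Le^\alpha I}{1-e^{\alpha-a}}.$$
By \eqref{eq:two}, $\TV{\Delta P_{s+n}}\le e^{-\alpha(n-N+1)}\Sigma_\infty$. The norm $\TV{\Delta P_t}$ is nonincreasing in $t$. For $t\ge1$ we take $n=\lfloor t\rfloor-1$, and for $t<1$ we use $\TV{\Delta P_t}\le\Delta^+(V)$. This proves the lemma with
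\[C=\frac{e^{\alpha(N+1)}\max\{1+b,\,Le^\alpha\}}{1-e^{\alpha-a}}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Delta=\hi-\lo$, so that $\TV{\nu P_t-\pi}=\TV{\Delta P_t}$.

(i) Let $0<\alpha<c<\min\{\rho(\nu),\beta(\nu),\sigma\}$, and take $V$ from Lemma \ref{lem:drift} applied to $\hi$. Then $\Delta^+(V)\le\hi(V)<\infty$. Lemma \ref{lem:upper} and \eqref{eq:m} give
$$\TV{\nu P_t-\pi}\le C\left(\Delta^+(V)+\frac{H_\Delta(\alpha)}{\alpha}\right)e^{-\alpha t},$$
which proves the lower bound on $\alpha^\star(\nu)$. Since $0\le h_1\le1$, we have $\Delta P_t(h_1)\le\TV{\Delta P_t}$. Lemma \ref{lem:transform} then gives $\alpha^\star(\nu)\le\rho(\nu)$.

(ii) We may assume that $\Omega$ is unbounded. Take $K$ and $\epsilon$ from the definition of separation. For bounded increasing $g$ put $g^K=(g-g(K))^+$. Both $g^K$ and $g-g^K=\min\{g,g(K)\}$ are increasing, and the sets $\{g^K>u\}$, $u\ge0$, do not contain $K$. Hence
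\begin{equation}\label{eq:sep}
\Delta(g)\ge\Delta(g^K)\ge\epsilon\,\hi(g^K).
\end{equation}
Moreover, for every $x$,
\begin{equation}\label{eq:comm}
P_1(g^K)(x)\le(P_1g)^K(x)+P_1(g^K)(K).
\end{equation}
For $x\le K$ this holds because $P_1(g^K)$ is increasing. For $x\ge K$ it holds because $P_1(g-g^K)$ is increasing.

Suppose that $\alpha>0$ and that $\{f_i\}$ is an at most countable family of bounded increasing functions with
\begin{equation}\label{eq:sum}
\sum_i\sum_{n\ge0}e^{\alpha n}\Delta P_n(f_i)<\infty .
\end{equation}
Define the increasing function
$$U=\sum_i\sum_{n\ge0}e^{\alpha n}(P_nf_i)^K.$$
By \eqref{eq:sep}, $\pi(U)\le\hi(U)<\infty$. By \eqref{eq:finite} and \eqref{eq:comm}, $U$ is finite and $P_1U\le e^{-\alpha}U+\pi(U)/p_K$. If $U$ has bounded sublevel sets, then $1+U$ is a drift function of rate $\alpha$, and Lemma \ref{lem:drift} gives $\beta(\nu)\ge\alpha$. We apply this to two families.

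First let $0<\alpha<\alpha^\star(\nu)$. By dominated convergence, $\sum_ne^{\alpha n}\Delta P_n\{|x|>j\}\to0$ as $j\to\infty$. So \eqref{eq:sum} holds for $f_i=\mathbf 1\{|x|>j_i\}$, with suitable $j_i\uparrow\infty$ and $j_1\ge|K|$. Then $U\ge\sum_if_i$ has bounded sublevel sets. This proves $\alpha^\star(\nu)\le\beta(\nu)$.

Next let $0<\alpha<\rho(\nu)$. By Lemma \ref{lem:transform}, \eqref{eq:sum} holds for the single function $f=\int_0^1P_uh_1\,du$. For $x\ge K$, apply \eqref{eq:hq} to $\delta_x-\delta_K$ with $q=1$, and let the exponent increase to zero. This gives
$$U(x)\ge\int_0^\infty(\delta_x-\delta_K)P_t(h_1)\,dt\ge G(\pi,-1)\big(m(x)-m(K)\big)-1.$$
So $U$ has bounded sublevel sets if $m$ does, and in that case $\rho(\nu)\le\beta(\nu)$.
\end{proof}

\begin{remark}\label{rem:empty}
Suppose $\pi\{0\}>0$ and $\nu$ is ordered. Integrate $R_s\mathbf 1_{\{0\}}=\phi_s\,R_s\mathbf 1_{\{0\}}(0)$ against $\pi$ and against $\Delta=\hi-\lo$. For $\alpha<0$ this gives
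$$\int_0^\infty e^{\alpha t}\,\big|\Prob_\nu(X_t=0)-\pi\{0\}\big|\,dt=\pi\{0\}\,H_\Delta(\alpha).$$
By Landau's theorem, this integral has abscissa $\rho(\nu)$. When $\alpha^\star(\nu)=\rho(\nu)$, the probability that the system is empty thus determines the rate for the whole distribution.
\end{remark}

When the increments of $m$ are bounded below, separation is not needed and the constant is simple. This covers chains on $\mathbb Z_+$ that move down one step at a time, at bounded rates.

\begin{corollary}
Suppose $m(y)-m(x)\ge\eta>0$ whenever $x\le y$ and $x\ne y$. Then every ordered $\nu$ has $\alpha^\star(\nu)=\rho(\nu)$. For $0<\alpha<\rho(\nu)$, with the ratio continued analytically,
$$\TV{\nu P_t-\pi}\le\frac1{\eta\alpha}\left|\frac{G(\nu,\alpha)}{G(\pi,\alpha)}-1\right|e^{-\alpha t}.$$
\end{corollary}

\begin{proof}
Let $\Delta=\hi-\lo$. By \eqref{eq:strassen}, $\TV{\Delta P_u}\le\Delta P_u(m)/\eta$. As the norm is nonincreasing in time,
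$$e^{\alpha t}\TV{\Delta P_t}\le\TV{\Delta}+\alpha\int_0^te^{\alpha u}\TV{\Delta P_u}\,du.$$
Now apply \eqref{eq:m} and Theorem \ref{thm:main}(i).
\end{proof}

The next corollary allows any initial distribution. For regular processes on unbounded spaces, it also identifies the largest rate valid for all initial states, which was the aim of \cite{LMT}.

\begin{corollary}\label{cor:any}
Suppose $\Omega$ is unbounded and the process is regular. Let $\gamma=\min\{\rho(\delta_0),\beta(\pi)\}$, where $\rho(\delta_0)$ is the first singularity of $1/G(\pi,\cdot)$. Then $\min_x\alpha^\star(\delta_x)=\alpha^\star(\delta_0)=\gamma$, and every $\nu$ satisfies
$$\alpha^\star(\nu)\ge\min\{\gamma,\beta(\nu)\}.$$
Equality holds if $\beta(\nu)<\gamma$, and also if $\nu$ is ordered and separated at $0$.
\end{corollary}

\begin{proof}
Since $\delta_0$ is separated at $0$, Theorem \ref{thm:main} gives $\alpha^\star(\delta_0)=\gamma$. Let $0<\alpha<\gamma$. For $x\le K$, the measure $(\pi-\delta_0)/p_K-(\delta_x-\delta_0)$ is an ordered difference. Hence $(\delta_x-\delta_0)P_u(m)\le(\pi-\delta_0)P_u(m)/p_K$. Lemmas \ref{lem:transform}--\ref{lem:upper}, applied to $\delta_x-\delta_0$ and $\pi-\delta_0$, give $\sup_{x\le K}\TV{P_t(x,\cdot)-\pi}\le C_Ke^{-\alpha t}$. By the strong Markov property at $\tau_K$,
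$$\TV{\nu P_t-\pi}\le(1+C_K)\,G_K(\nu,\alpha)\,e^{-\alpha t}.$$
This proves the inequality. Since $p_xG_K(x,\cdot)\le G_K(\pi,\cdot)$ on $[0,\infty)$, we have $\beta(\delta_x)=\beta(\pi)$, and so $\alpha^\star(\delta_x)\ge\gamma$.

For the first case of equality, it suffices to show that $\beta(\nu)\ge\min\{\alpha^\star(\nu),\beta(\pi)\}$. Take $0<a<c$ below this minimum. Take $V$ from Lemma \ref{lem:drift} applied to $\pi$, and $K$ and $Q$ as in \eqref{eq:Q}. Let $\xi_n=\nu P_n-\pi$, and let $\tilde\xi_n$ be its restriction to $\{x\le K\}$. From $\xi_{n+1}=\xi_nQ+\tilde\xi_nP_1$ we get
$$\xi_n=\xi_0Q^n+\sum_{j<n}\tilde\xi_jP_1Q^{n-1-j}.$$
Since $\xi_n$ has total mass zero, \eqref{eq:Q} yields
$$\Prob_\nu(\tau_K>n)\le\nu Q^n1\le\pi(V)e^{-an}+P_1V(K)\sum_{j<n}\TV{\xi_j}e^{-a(n-1-j)}=O(e^{-an}).$$
The same order of decay holds under $\pi$, so $\beta(\nu)\ge a$.

In the second case, \eqref{eq:sep} with $K=0$ gives $(\hi-\lo)(g)\ge\epsilon(\pi-\delta_0)(g)$ for bounded increasing $g$. By Lemma \ref{lem:transform}, $\rho(\nu)\le\rho(\delta_0)$. Since $\beta(\nu)\le\beta(\pi)$, Theorem \ref{thm:main} gives $\alpha^\star(\nu)\le\min\{\gamma,\beta(\nu)\}$.
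\end{proof}

\begin{remark}
For an irreducible birth-and-death process on $\mathbb Z_+$, $m$ is strictly increasing. Suppose the birth rates are perturbed weakly in one direction and the death rates weakly in the other, with both systems ergodic and $\nu\ne\pi$. Then the likelihood ratio of $\nu$ and $\pi$ is monotone and nonconstant. So $\nu$ is separated at $0$, and $\alpha^\star(\nu)=\min\{\gamma,\beta(\nu)\}$.

The same formula holds for an open Jackson network with $d$ single-server nodes and positive loads, stable before and after all external arrival rates are multiplied by a common factor other than one. Driving two copies by the same clocks gives (A1). It also shows that $m$ is strictly increasing, since a sequence of services that empties $x$ takes $y\ge x$ to $y-x$. The equilibria are products of geometric distributions whose parameters differ by a common factor $\theta<1$. Setting each coordinate of $\hi$ to zero independently with probability $1-\theta$ gives a distribution that still dominates $\lo$. So $\nu$ is separated at $0$ with $\epsilon=(1-\theta)^d$. Here $m(x)\to\infty$ as $|x|\to\infty$, so the rate also equals $\rho(\nu)$.
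\end{remark}

\subsection{M/M/1 and M/G/1 queues}
\subsubsection{Queue length process.}
Let the rates of an M/M/1 queue change from $(\lambda_0,\mu_0)$ to $(\lambda,\mu)$. Suppose the loads $u_0=\lambda_0/\mu_0$ and $u=\lambda/\mu$ lie in $(0,1)$ and are distinct. Write $\pi_z(x)=(1-z)z^x$ and $\alpha_1=(\sqrt\mu-\sqrt\lambda)^2$.

\begin{theorem}
If $u_0\le\sqrt u$, then $\alpha^\star(\pi_{u_0})=\alpha_1$. If $u_0>\sqrt u$, then $\alpha^\star(\pi_{u_0})$ equals $\alpha_2:=\lambda+\mu-\mu u_0-\lambda/u_0$, which is less than $\alpha_1$, and
$$\TV{\pi_{u_0}P_t-\pi_u}=\TV{\pi_{u_0}-\pi_{u/u_0}}\,e^{-\alpha_2t}+O(e^{-\alpha_1t}).$$
\end{theorem}

\begin{proof}
By \cite{GAJ}, $G(x,\alpha)=G(1,\alpha)^x$ and $G(1,\alpha_1)=u^{-1/2}$. For $\alpha>\alpha_1$ we have $G(1,\alpha)=\infty$, since a finite value would be a positive root of $\lambda z^2-(\lambda+\mu-\alpha)z+\mu$.

\noindent\textbf{Case 1:} $u_0\le\sqrt u$. Theorem \ref{thm:GAJ} gives $\alpha^\star\ge\alpha_1$. Since $G_K(K+1,\alpha)=G(1,\alpha)$, we have $\beta\le\alpha_1$. The distribution $\pi_{u_0}$ is separated, so Theorem \ref{thm:main}(ii) gives $\alpha^\star\le\alpha_1$.

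\noindent\textbf{Case 2:} $u_0>\sqrt u$. Put $u_1=u/u_0\in(u,\sqrt u)$, and let $\mathcal A$ be the generator, which is bounded. For $x\ge1$,
$$(\pi_z\mathcal A)(x)=-(\lambda+\mu-\mu z-\lambda/z)\,\pi_z(x).$$
The bracket equals $\alpha_2$ for both $z=u_0$ and $z=u_1$. With $\Delta=\pi_{u_0}-\pi_{u_1}$, the measure $\Delta\mathcal A+\alpha_2\Delta$ thus vanishes on $\{x\ge1\}$. It has total mass zero, so it vanishes at $0$ too. Therefore
$$\pi_{u_0}P_t-\pi_u=e^{-\alpha_2t}\Delta+(\pi_{u_1}P_t-\pi_u).$$
Since $G(\pi_{u_1},\alpha_1)<\infty$, the last term has norm $O(e^{-\alpha_1t})$ by Theorem \ref{thm:GAJ}. Finally, $\alpha_2<\alpha_1$ because $\mu u_0+\lambda/u_0>2\sqrt{\lambda\mu}$.
\end{proof}

For $\mu_0=\mu$ and $\lambda_0>\sqrt{\lambda\mu}$, the exact rate is thus $\lambda+\mu-\lambda_0-\lambda\mu/\lambda_0$. This closes the gap in \cite{GAJ}: the first of the two rates found there is always optimal.

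\subsubsection{Workload process.}
For the workload we allow any service time $S>0$, and write $B(\theta)=\E[e^{\theta S}]$. The arrival rate changes from $\lambda_0>0$ to a different value $\lambda>0$. Put $\lambda_m=\max\{\lambda_0,\lambda\}$, and assume $\lambda_m\E[S]<1$.

\begin{theorem}
The exact convergence rate of the perturbed M/G/1 workload is
$$\alpha^\star(\pi(\lambda_0))=\sup\big\{\theta-\lambda(B(\theta)-1):\ \theta>0,\ \lambda_m(B(\theta)-1)<\theta\big\},$$
where the supremum of the empty set is zero.
\end{theorem}

\begin{proof}
Write $\kappa(\theta)=\theta-\lambda(B(\theta)-1)$. Let $T_n$ be a sum of $n$ independent variables with density $\Prob(S>\cdot)/\E[S]$. By the Pollaczek--Khinchine formula \cite{Asmussen}, $\pi(\lambda)$ is the law of $T_J$, where $J$ is independent and $\Prob(J\ge n)=(\lambda\E[S])^n$. Hence
$$\pi(\lambda)(x,\infty)=\sum_{n\ge1}(\lambda\E[S])^n\,\Prob(T_{n-1}\le x<T_n).$$
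This shows that (A3) holds, and that $\pi(\lambda_0)$ is ordered and separated with $1-\epsilon=\min\{\lambda_0,\lambda\}/\lambda_m$. The formula also shows that, for $\theta>0$, the function $e^{\theta x}$ is $\pi(\lambda_m)$-integrable exactly when $\lambda_m(B(\theta)-1)<\theta$.

For such $\theta$, the process $e^{\theta X_t+\kappa(\theta)t}$ stopped at $\tau_0$ is a positive martingale. Thus $G(x,\kappa(\theta))\le e^{\theta x}$, and Theorem \ref{thm:GAJ} gives $\alpha^\star\ge\kappa(\theta)$.

Conversely, suppose $G_K(\pi(\lambda_m),\alpha)<\infty$ with $\alpha>0$. Downward passage times have stationary independent increments in the level. So for some $\theta>0$ we have $G_K(K+x,\alpha)=G(x,\alpha)=e^{\theta x}$, and integrability forces $\lambda_m(B(\theta)-1)<\theta$. The time to empty from $x$ is $x$ plus the time to empty from the work that arrives during $[0,x]$. This gives $\theta=\alpha+\lambda(B(\theta)-1)$, that is, $\alpha=\kappa(\theta)$. Hence $\beta$ is at most the stated supremum, and Theorem \ref{thm:main}(ii) completes the proof.
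\end{proof}

\subsection{Finite dams}
In the preceding examples, Theorem \ref{thm:main} shows that the exponent of Theorem \ref{thm:GAJ} is exact. We now give a nonreversible example in which it is not. A dam of capacity $D$ releases water at unit rate. Inputs arrive at rate $\lambda>0$, their size $S$ has a density, and overflow is lost. Kolb, Stadje, and W\"ubker \cite{KSW} bounded the convergence rate of this process by coupling.

Let $W_\alpha$ be the continuously differentiable solution of
\begin{equation}\label{eq:W}
W_\alpha'(x)=(\lambda-\alpha)W_\alpha(x)-\lambda\,\E[W_\alpha(x-S);S\le x],\qquad W_\alpha(0)=1,
\end{equation}
and let $Z_\alpha(x)=1-\alpha\int_0^xW_\alpha$. These are the scale functions usually written $W^{(-\alpha)}$ and $Z^{(-\alpha)}$. They are entire in $\alpha$ and positive for $\alpha\le0$, and they satisfy $W_\alpha=W_0-\alpha\,W_0*W_\alpha$; see \cite{KKR}. Put
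$$\alpha_D=\inf\{\alpha>0:W_\alpha(D)=0\}\in(0,\infty].$$
This zero appears in the work of Bertoin \cite{Bertoin} as the decay rate of a L\'evy process killed on leaving an interval.

\begin{theorem}
For this dam, every ordered $\nu\ne\pi$ has $\alpha^\star(\nu)=\alpha_D$. The same number is the exact exponential rate of $\sup_x\TV{P_t(x,\cdot)-\pi}$.
\end{theorem}

\begin{proof}
Assumptions (A1)--(A3) are immediate. For regularity, start copies at $x\le y$ with the same arrival times. If nothing arrives by time $D$, both are then empty. Otherwise, couple the levels after the first input optimally. This gives
$$\TV{P_D(x,\cdot)-P_D(y,\cdot)}\le\sup_{0\le z\le y-x}\TV{\mathcal L(S)-\mathcal L(S+z)}.$$
The right side tends to zero with $y-x$, and $y-x\le m(y)-m(x)$. So the process is regular, and Theorem \ref{thm:main} gives $\alpha^\star(\nu)=\rho(\nu)$.

For $\alpha<0$ we have $G(x,\alpha)=Z_\alpha(D-x)/Z_\alpha(D)$, by the passage time formula of Pistorius \cite{Pist} applied to $D-X_t$. The level-crossing equation for $\pi[0,x]$ (see \cite{KSW}) is the differential equation in \eqref{eq:W} with $\alpha=0$, so $\pi[0,x]=W_0(x)/W_0(D)$. Integrating by parts and using the convolution identity, we get, for any ordered difference $\Delta$,
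\begin{equation}\label{eq:dam}
G(\pi,\alpha)=\frac{W_\alpha(D)}{W_0(D)Z_\alpha(D)},\qquad
H_\Delta(\alpha)=\frac{W_0(D)}{W_\alpha(D)}\int_0^D\Delta(z,D]\;W_\alpha(D-z)\,dz .
\end{equation}
The factor $Z_\alpha(D)$ has cancelled from $H_\Delta$, so $\rho_\Delta\ge\alpha_D$.

Suppose $\alpha_D<\infty$. By \eqref{eq:m}, $H_{\delta_y-\delta_x}\ge0$ on $(0,\alpha_D)$ for all $x\le y$. Hence $W_\alpha\ge0$ on $[0,D]$ for these $\alpha$, and by continuity for $\alpha=\alpha_D$. Suppose $W_{\alpha_D}$ had its first zero at some $y<D$. Its derivative would vanish there, and \eqref{eq:W} would force $\Prob(S\le y)=0$. But then $W_{\alpha_D}(y)=e^{(\lambda-\alpha_D)y}>0$, a contradiction. So for $\Delta\ne0$ the integral in \eqref{eq:dam} is positive at $\alpha_D$, and $\rho_\Delta=\alpha_D$.

For the last claim, apply Lemma \ref{lem:upper} with $V=1$, and use $(\delta_x-\delta_0)P_u(m)\le(\delta_D-\delta_0)P_u(m)$.
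\end{proof}

\begin{remark}
Let $S$ be exponential with rate $\mu<\lambda$, and put $\zeta=\sqrt{\lambda\mu}-\mu$. For $0<\alpha<(\sqrt\lambda-\sqrt\mu)^2$, the polynomial $\theta^2-(\lambda-\mu-\alpha)\theta+\alpha\mu$ has roots $0<\theta_1<\theta_2$ with $\theta_2>\zeta$, and
$$W_\alpha(x)=\frac{(\mu+\theta_2)e^{\theta_2x}-(\mu+\theta_1)e^{\theta_1x}}{\theta_2-\theta_1}\ge e^{\zeta x}.$$
So the exact rate is at least $(\sqrt\lambda-\sqrt\mu)^2$ for every capacity. On the other hand, $Z_\alpha(D)\le1-\alpha(e^{\zeta D}-1)/\zeta$. By \eqref{eq:dam}, for large $D$ the function $G(\pi,\cdot)$ has a pole at or before $\zeta/(e^{\zeta D}-1)$. The rate given by Theorem \ref{thm:GAJ} is therefore exponentially small in $D$.
\end{remark}

\section{Conclusion}
Under (A1)--(A3), for a regular process and an ordered, separated initial distribution, generating functions of hitting times determine the exponential convergence rate exactly. Passing to their ratio removes the singularities that reflect only a long wait for the system to empty. The general theorem identifies the exponent but not the behavior at that exponent, such as polynomial corrections. For initial distributions that are not ordered and have $\beta(\nu)\ge\gamma$, Corollary \ref{cor:any} gives only a lower bound on the rate.

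\appendix
\section*{Appendix}
The following chains satisfy (A1)--(A3). They show that \eqref{eq:main} can fail without regularity or without separation, and that $\beta$ cannot be left out of the formula.

\begin{example}[Regularity]
On $\{0,1,2\}$, let $0\to1$ have rate $10$, and let $1\to2$, $2\to1$, $1\to0$ and $2\to0$ have rate $1$. Then
$$\frac1{G(\pi,\alpha)}=\frac{11(1-\alpha)}{11-\alpha},$$
so $\rho(\delta_0)=11$ and $\beta(\delta_0)=\infty$. The generator has eigenvalues $0,-3,-11$, and $(10,7,-17)$ is an eigenfunction for $-3$. Hence $\alpha^\star(\delta_0)=3$. Here $m(1)=m(2)$ and $\sigma=3$, so the lower bound in Theorem \ref{thm:main}(i) is attained.
\end{example}

\begin{example}[Separation]
On $\mathbb Z_+$, let $x\to(x-1)^+$ at rate $1$ and $x\to\max\{x,Y\}$ at rate $1$. At each jump $Y$ is drawn afresh from a distribution with finite mean and no exponential moment. The chain is positive recurrent and regular. After a jump to $Y>K$, it needs at least $Y-K$ downward steps to reach $K$, so $\beta(\nu)=0$ for every $\nu$. However, copies started at $0$ and $1$ and driven by the same clocks merge at rate at least $1$. The ordered distribution $\nu=\pi+\pi\{0\}(\delta_1-\delta_0)$ therefore has $\alpha^\star(\nu)\ge1$.
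\end{example}

\begin{example}[The role of $\beta$]
Take an M/M/1 queue with $\lambda>\mu>0$, and add jumps to zero at rate $1$. Then $m$ is strictly increasing but bounded. Since $(1-\mu/\lambda)e^{-t}\le\Prob_x(\tau_K>t)\le e^{-t}$ for $x>K$, we have $\beta(\delta_0)=1$. Let $p(t)$ be the probability that the queue without the added jumps, started empty, is empty at time $t$. Chernoff's bound gives $p(t)\le e^{-(\sqrt\lambda-\sqrt\mu)^2t}$, and
$$\Prob_0(X_t=0)-\pi\{0\}=e^{-t}p(t)-\int_t^\infty e^{-s}p(s)\,ds.$$
By Remark \ref{rem:empty}, $\rho(\delta_0)\ge1+(\sqrt\lambda-\sqrt\mu)^2$. Theorem \ref{thm:main} gives $\alpha^\star(\delta_0)=1<\rho(\delta_0)$.
\end{example}

\end{document}
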